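# From Examples to Every Base: Egonets Uplift Any WL-Bounded GNN, Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

GNN-AK (Zhao et al., 2022) wraps a base graph neural network by running it on the egonet of every node. Its authors proved that the wrapper separates a new pair of graphs when the base has the power of 1-WL or 3-WL. Later results also concern particular families of bases. We prove uplift theorems in which the base is a black box. Take any graph invariant that determines the number of nodes and is bounded by a fixed level of the Weisfeiler-Leman (WL) hierarchy. For every egonet radius, there are $2^{\Omega(n)}$ graphs on at most $n$ nodes that the base maps to a single value and that one wrapper layer separates pairwise. The linear exponent is optimal in this generality. A new pair is still separated when the base is only bounded by $o(n)$-WL. Finally, the assertion that the wrapper uplifts every incomplete polynomial-time base is equivalent to the assertion that graph isomorphism is not in P. None of these results uses root marks, distance encodings or node features.

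## 1 Introduction

The expressiveness of a graph neural network (GNN) is commonly measured by the graphs it can tell apart. Message passing networks (MPNNs) are limited by the 1-WL test (Xu et al., 2019; Morris et al., 2019). To pass this limit, Zhao et al. (2022) introduced GNN-AK, which represents a node by applying a base GNN to its $t$-hop egonet. Their main results treat two bases, both using 1-hop egonets. With 1-WL as the base, the wrapper is strictly more powerful than 1-WL (their Theorem 2). With 3-WL as the base, it separates a pair that 3-WL does not (their Theorem 3).

The wrapper is meant for *any* base, but such a guarantee does not follow even from a theorem about every $k$-WL. A base weaker than $k$-WL confuses more input graphs, and it also confuses more egonets. Nor can one well-chosen pair serve all bases. For instance, 3-WL determines the sizes of all egonets, so a pair that works for 3-WL cannot work for the base that only counts nodes.

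**Present Work.** We replace individual examples by chains of nested egonets. The base is known to fail at the top of the chains, and the wrapper is known to succeed at the bottom. At some level, therefore, the wrapper succeeds where the base fails. Our contributions are as follows.

- **Exponential uplift.** For every WL-bounded base that counts nodes, and every radius, the wrapper splits one class of the base into $2^{\Omega(n)}$ classes (Theorem 1).
- **Bases of growing dimension.** Uplift persists up to WL dimension $n/(Ct)$ for an absolute constant $C$. For fixed $t$, this is optimal up to a constant factor (Theorem 2).
- **All efficient bases.** Every incomplete polynomial-time base is uplifted if and only if graph isomorphism (GI) is not in P (Theorem 3).
- **Design consequences.** Repeated wrapping gives an infinite strict hierarchy, and wrappers of different radii are incomparable (Corollaries 1.1 and 1.2).

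## 2 Related Work

The closest results fix the power of the base. Bevilacqua et al. (2022) obtain strict improvements for 1-WL and 3-WL bases when the input graph is kept alongside its egonets. They also show that, for a 1-WL base, a larger radius can help or hurt. Frasca et al. (2022) bound node-based subgraph MPNNs by 3-WL, and Zhang et al. (2023) classify the node-marking ones. Roy et al. (2023) compare $k$-WL on distance-labeled egonets with $k$-WL and $(k+1)$-WL. Qian et al. (2022) and Zhou et al. (2023) prove strict hierarchies in the number of marked nodes, over 1-WL and $k$-WL respectively. Soeteman & ten Cate (2025) prove strict hierarchies for nested MPNNs on marked egonets. Papp & Wattenhofer (2022) study the extreme case in which egonets are known up to isomorphism.

Our results differ in that (i) the base is an arbitrary invariant subject to an upper bound, (ii) egonets are unmarked and have any radius, and (iii) the improvement is quantified.

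Several ingredients are borrowed. Tahmasebi et al. (2023) showed that recursing into neighborhoods gives substructure counting power. Our parity gadgets and shifting strategy follow Cai et al. (1992) and Atserias et al. (2009). The graph in Appendix A.4 is a complemented variant of the product of Kozen (1978).

## 3 General Framework and Theory

Graphs are finite, simple and nonempty, and they have no features unless we say otherwise. We write $|G|$ for the number of nodes and $\mathcal N_t(v)$ for the set of nodes within distance $t\ge1$ of $v$. The $t$-egonet of $v$ is the induced subgraph $G[\mathcal N_t(v)]$, with no distinguished root.

We number the WL tests as Zhao et al. do, so 1-WL and 2-WL are equally powerful. For $k\ge2$, write $G\equiv_k H$ if $k$-WL does not distinguish $G$ from $H$. We use the standard game characterization, which also holds for node-colored graphs (Cai et al., 1992; Hella, 1996; see Grohe, 2021).

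> $G\equiv_kH$ if and only if $|G|=|H|$ and Duplicator wins the following game with $k$ pairs of pebbles. In each round, Spoiler lifts a pair, Duplicator chooses a bijection $g:V(G)\to V(H)$, and Spoiler places the pair on some $(v,g(v))$. Duplicator wins if the pebbles define a partial isomorphism after every round.

Two observations drive the proofs. **Insight 1: A failure to uplift is inherited by egonets.** If the wrapper adds nothing, then two graphs confused by the base have matching egonets that are again confused by the base. This can be repeated. **Insight 2: Nested egonets can compute.** In suitable graphs, passing to an egonet deletes a prescribed set of nodes. The numbers of remaining nodes can then reveal information hidden from $k$-WL.

### 3.1 From Networks to Tests

**Definition 3.1 (Test).** A *test* is an isomorphism-invariant function $A$ on graphs. We say that $A$

- *counts nodes* if $A(G)=A(H)$ implies $|G|=|H|$;
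- is *complete* if $A(G)=A(H)$ implies $G\cong H$;
- is *bounded by $k$-WL* if $G\equiv_kH$ implies $A(G)=A(H)$, and *WL-bounded* if this holds for some fixed $k$;
- is *polynomial-time* if $A(G)=A(H)$ can be decided in polynomial time.

A single invariant network is a test. So is an architecture, with $A(G)$ listing the outputs of all its networks.

**Definition 3.2 (Wrapper).** The wrapper of $A$ at radius $t$ is the multiset-valued test
$$\mathrm{AK}_t(A)(G)=\{\!\{A(G[\mathcal N_t(v)]) : v\in V(G)\}\!\}.$$

This is the first iteration of the Subgraph-1-WL test of Zhao et al., with $A$ as the hash function. When $A$ is a network, it is one GNN-AK layer with the subgraph encoding and injective pooling. Our lower bounds pass to every richer model that retains this output.

**Definition 3.3 (Gain).** Let $\mathrm{gain}_{A,t}(n)$ be the largest size of a family of graphs, each with at most $n$ nodes, on which $A$ is constant and $\mathrm{AK}_t(A)$ is injective. We say that $A$ is *uplifted at radius $t$* if $\mathrm{gain}_{A,t}(n)\ge2$ for some $n$.

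The wrapper always counts nodes, so a test that does not count nodes is uplifted trivially. The separations of Zhao et al. say that 1-WL and 3-WL are uplifted at radius 1.

### 3.2 Theory: Expressiveness Analysis

All proofs are in the Appendix.

**Theorem 1 (Exponential uplift).** *Fix $k\ge2$ and $t\ge1$. For all $n\ge n_0(k,t)$ and every test $A$ that counts nodes and is bounded by $k$-WL,*
$$\mathrm{gain}_{A,t}(n)\ \ge\ 2^{\,n/(6k\,4^k\,t)}.$$
*The family can be chosen to consist of connected graphs of diameter at most $t+1$. Conversely, the test $A(G)=|G|$ has gain at most $4^n$.*

The least possible gain over these bases is therefore $2^{\Theta(n)}$. The theorem applies at any depth and with any weights, whether or not the base attains its WL bound.

Retaining the output of the base turns the separation into a strict improvement, which can be repeated indefinitely.

**Corollary 1.1.** *Let $A_0$ be WL-bounded, and put $A_{j+1}=(A_j,\mathrm{AK}_t(A_j))$. Then $A_{j+1}$ is strictly more powerful than $A_j$ for every $j$. If $A_0$ counts nodes, each fixed step has gain $2^{\Omega(n)}$.*

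GNN-AK can retain a local base without this concatenation. Suppose each base layer updates $v$ from its rooted, attributed $t$-egonet, as in an MPNN. Then the centroid encoding of Zhao et al. reproduces the base layer by layer.

Zhao et al. observed experimentally that a larger radius can hurt (their Table 2). In the worst case, this happens for every base covered by Theorem 1.

**Corollary 1.2.** *Let $A$ count nodes and be WL-bounded, and let $t\ne t'$. Each of $\mathrm{AK}_t(A)$ and $\mathrm{AK}_{t'}(A)$ separates a pair that the other does not.*

We next let the WL dimension grow with the input.

**Theorem 2 (Linear dimension).** *There is an absolute constant $C$ with the following property. For all $k\ge2$ and $t\ge1$, there are graphs $X\equiv_kY$ with $k<|X|\le Ckt$ such that every test with $A(X)=A(Y)$ has $\mathrm{gain}_{A,t}(|X|)\ge2$.*

*Consequently, $A$ is uplifted at radius $t$ if it is bounded by $\lfloor n/(Ct)\rfloor$-WL on $n$-node graphs for all large $n$.*

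In particular, a test bounded by $o(n)$-WL is uplifted at every radius. This fails at dimension $n$, because $n$-WL is complete on $n$-node graphs. Our last theorem drops the WL assumption altogether.

**Theorem 3 (All efficient bases).** *For each $t\ge1$, the following are equivalent.*

1. *Every polynomial-time test is uplifted at radius $t$.*
2. *Every incomplete polynomial-time test is uplifted at radius $t$.*
3. $\mathrm{GI}\notin\mathrm P$.

Some restriction on the base is necessary in these theorems, and the concatenation in Corollary 1.1 cannot be dropped in general.

**Proposition 1.** *For every $t$, some incomplete test is not uplifted at radius $t$. Moreover, there is a pair separated by 3-WL that $\mathrm{AK}_t(A)$ does not separate for any $A$.*

## 4 Concrete Realization

One construction realizes Insight 2 for all radii and underlies all three theorems.

**Notation.** An *incidence system* $B=(S,M,R)$ consists of disjoint finite sets $S,M$ and a relation $R\subseteq S\times M$. Put $R(s)=\{m:(s,m)\in R\}$ and $\deg(m)=|\{s:(s,m)\in R\}|$. In pebble games we regard $B$ as a bipartite graph whose two sides have different colors. Set
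$$\ell_S=\lfloor (t-1)/2\rfloor,\qquad \ell_M=\lceil (t-1)/2\rceil,\qquad \varepsilon=\ell_M-\ell_S\in\{0,1\}.$$
The *deficit* of a node $v$ in a graph $Y$ is $|Y|-|\mathcal N_t(v)|$.

**The graph $X(B)$.** Take the complete graph on $S\cup M\cup\{o\}$, where $o$ is a new node, and delete the edges $sm$ with $(s,m)\in R$. Attach a pendant path with $\ell_S$ edges to each $s\in S$, and one with $\ell_M$ edges to each $m\in M$.

The path at an element, including the element itself, is its *leg*. The far end of the leg is its *tip*. If the leg has no edges, the tip is the element itself. The node $o$ is not a tip.

For $M'\subseteq M$, let $X(B,M')$ be obtained from $X(B)$ by deleting the tips of the elements of $M\setminus M'$. All these graphs are uncolored.

**Lemma 4.** *The graph $Y=X(B,M')$ is connected and has diameter at most $t+1$. Moreover:*

1. *the $t$-egonet of a node that is not a tip is $Y$;*
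2. *the $t$-egonet of the tip of $s\in S$ is $X(B,M'\setminus R(s))$;*
3. *the tip of $m\in M'$ has deficit $\deg(m)+\varepsilon(|M'|-1)$.*

**Lemma 5.** *If $B\equiv_kB'$, then $X(B)\equiv_kX(B')$.*

**Size Analysis.** Each leg has at most $t$ nodes, so $|X(B)|\le1+t(|S|+|M|)$.

## 5 Conclusion

One layer of unmarked egonets separates new graphs for every WL-bounded base, and exponentially many if the base counts nodes. For all polynomial-time bases, uplift is equivalent to $\mathrm{GI}\notin\mathrm P$. These are worst-case statements about expressiveness, proved on dense graphs, and they make no claim about training. We have not determined the best dependence on $k$ and $t$ in Theorem 1.

## A Appendix

### A.1 Proofs of Lemmas 4 and 5

The *height* of a node on a leg is its distance from the element to which the leg belongs.

*Proof of Lemma 4.* Two nodes on the same leg are within distance $\ell_M\le t$. Every node is within distance $\ell_M+1\le t$ of $o$.

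Nodes of heights $\alpha,\beta$ on different legs are at distance $\alpha+\beta+\delta$. Here $\delta=2$ if the two elements are related by $R$, since they are then nonadjacent and both adjacent to $o$. Otherwise $\delta=1$. There are three cases.

- Between two $S$-legs, the distance is at most $2\ell_S+1\le t$.
- Between the legs of $s\in S$ and $m\in M$, it is at most $\ell_S+\ell_M+2=t+1$. Equality holds exactly when both nodes are tips and $(s,m)\in R$.
- Between two $M$-legs, it is at most $2\ell_M+1=t+\varepsilon$. Equality holds exactly when both nodes are tips.

This identifies all pairs at distance greater than $t$, and each assertion follows. ∎

*Proof of Lemma 5.* Duplicator plays a shadow game on $B,B'$ with her winning strategy. When it gives the bijection $g$, she maps $o$ to $o$ and maps the leg of each $w$ to the leg of $g(w)$, preserving heights. A pebble on the leg of $w$ has its shadow on $w$. A pebble on $o$ has its shadow placed arbitrarily.

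Equality and adjacency of leg nodes are determined by their heights and by the sides, equalities and incidences of their elements. The neighbors of $o$ are the nodes of height zero. Hence the pebbles always define a partial isomorphism. ∎

### A.2 Proof of Theorem 1

We first make Insight 1 quantitative.

**Lemma 6 (Descent).** *Let $Z$ be a finite nonempty set. For each $z\in Z$, let $Y_z^0,\dots,Y_z^r$ be graphs with at most $n$ nodes, each a $t$-egonet of its predecessor. Suppose that $A(Y_z^0)$ does not depend on $z$, and that the values $\mathrm{AK}_t(A)(Y_z^r)$ are pairwise distinct. Then, for some $j$, there is a family of at least $|Z|^{1/(r+1)}/n$ of the graphs $Y_z^j$ on which $A$ is constant and $\mathrm{AK}_t(A)$ is injective.*

*Proof.* Let $\gamma$ be the largest size of such a family, over all $j$. We construct sets $Z=Z_0\supseteq\dots\supseteq Z_r$ such that $A(Y_z^j)$ is constant for $z\in Z_j$ and $|Z_{j+1}|\ge|Z_j|/(\gamma n)$.

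Given $Z_j$, the multiset $\mathrm{AK}_t(A)(Y_z^j)$ takes at most $\gamma$ values on it. So at least $|Z_j|/\gamma$ indices share one multiset. This multiset has at most $n$ members, and it contains $A(Y_z^{j+1})$ for each of those indices. At least a $1/n$ fraction of them therefore share the value $A(Y_z^{j+1})$. They form $Z_{j+1}$.

The distinctness assumption gives $|Z_r|\le\gamma$. Thus $|Z|\le\gamma(\gamma n)^r\le(\gamma n)^{r+1}$. ∎

We now hide $q$ bits from $k$-WL so that a single chain of length $2k$ exposes all of them. Put $r=2k$, and let $q=2^d$ with $d\ge k^2+2k$.

**Lemma 7.** *There are nonzero vectors $a_{i,u}\in\mathbb F_2^d$, for $i\in[q]$ and $u\in[r]$, with the following property. For every $i$ and every $J\subseteq[q]\setminus\{i\}$ with $|J|\le k-1$, at least $k$ indices $u$ satisfy*
$$a_{i,u}\notin\operatorname{span}\{a_{j,u}:j\in J\}.$$

*Proof.* Choose the vectors independently and uniformly among the nonzero ones. It suffices to treat $|J|=k-1$. For fixed $i,J,u$, the displayed condition fails with probability at most $(2^{k-1}-1)/(q-1)\le2^{k-1}/q$. These failures are independent over $u$.

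The property fails for $(i,J)$ only if the condition fails for at least $k+1$ indices. There are at most $q^k$ pairs $(i,J)$, so the total failure probability is at most
$$q^k\cdot4^k\cdot(2^{k-1}/q)^{k+1}=2^{k^2+2k-1}/q<1.\qquad∎$$

Fix such vectors. For $z\in\mathbb F_2^q$, define $B_z=(S,M_z,R)$ by
$$S=([r]\times\mathbb F_2^d)\sqcup\{p_1,\dots,p_q\},$$
$$M_z=\bigsqcup_{i\in[q]}M_z^i,\qquad M_z^i=\Big\{(i,y):y\in\mathbb F_2^r,\ \sum_uy_u=z_i\Big\},$$
where $S$ and $M_z$ are regarded as disjoint. The incidences are
$$(u,x)\,R\,(i,y)\iff y_u\ne\langle a_{i,u},x\rangle,\qquad\quad p_j\,R\,(i,y)\iff j\le i.$$
Since $a_{i,u}\neq0$, for each $u$ exactly $q/2$ vectors $x$ satisfy the first condition. Hence
$$\deg(i,y)=kq+i.\tag{1}$$

**Lemma 8.** *$B_0\equiv_kB_z$ for every $z\in\mathbb F_2^q$.*

*Proof.* For $\xi=(\xi_1,\dots,\xi_r)\in(\mathbb F_2^d)^r$, define
$$\varphi_\xi(p_j)=p_j,\qquad\varphi_\xi(u,x)=(u,x+\xi_u),\qquad\varphi_\xi(i,y)=\big(i,(y_u+\langle a_{i,u},\xi_u\rangle)_{u\in[r]}\big).$$
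This is a permutation of $S\sqcup([q]\times\mathbb F_2^r)$ that preserves the sides and both conditions defining $R$. It maps $M_0^i$ onto $M_z^i$ if
$$\sum_u\langle a_{i,u},\xi_u\rangle=z_i,\tag{2}$$
and otherwise it maps no element of $M_0^i$ into $M_z^i$.

Duplicator maintains a vector $\xi$ such that every pebbled pair has the form $(w,\varphi_\xi(w))$. This ensures a partial isomorphism. Initially $\xi=0$.

Suppose Spoiler has lifted a pair. Let $J$ be the set of $i$ such that $M_0^i$ carries a pebble. Let $P$ be the set of $u$ such that some $(u,x)\in S$ carries a pebble. Both sets have size at most $k-1$, and (2) holds for all $i\in J$.

For each $i\in[q]$, we find a vector $\xi^i$ that satisfies (2) for $i$ and such that $\varphi_{\xi^i}$ agrees with $\varphi_\xi$ on the pebbled elements. If $\xi$ already satisfies (2) for $i$, take $\xi^i=\xi$. Otherwise $i\notin J$, and Lemma 7 gives an index $u\notin P$ with $a_{i,u}\notin\operatorname{span}\{a_{j,u}:j\in J\}$. Choose $\eta\in\mathbb F_2^d$ with
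$$\langle a_{i,u},\eta\rangle=1,\qquad\langle a_{j,u},\eta\rangle=0\quad(j\in J).$$
Adding $\eta$ to $\xi_u$ gives the required $\xi^i$.

Duplicator plays the bijection that equals $\varphi_\xi$ on $S$ and $\varphi_{\xi^i}$ on each $M_0^i$. If Spoiler chooses an element of $S$, she keeps $\xi$. If he chooses an element of $M_0^i$, she replaces $\xi$ by $\xi^i$. The invariant holds in both cases. ∎

*Proof of Theorem 1.* Let $q$ be the largest power of two with $4^ktq\le n$. For large $n$ we have $q\ge2^{k^2+2k}$. Put $Y_z^0=X(B_z)$. Since $2k+2\le2^{2k-1}$,
$$|Y_z^0|\le1+tq\,(2k+1+2^{2k-1})\le4^ktq\le n.$$
By Lemmas 8 and 5, these graphs are all $k$-WL-equivalent. So $A$ is constant on them.

For $u=1,\dots,r$, let $Y_z^u$ be the $t$-egonet in $Y_z^{u-1}$ of the tip of $(u,0)\in S$. By Lemma 4(2), step $u$ deletes exactly the remaining tips of the elements $(i,y)\in M_z$ with $y_u\neq0$. Therefore
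$$Y_z^r=X\big(B_z,\{(i,0):i\in I_z\}\big),\qquad I_z=\{i:z_i=0\}.$$

We claim that $\mathrm{AK}_t(A)(Y_z^r)$ determines $z$. The cardinality of this multiset is $|Y_z^r|$, and $A$ counts nodes, so it determines the multiset of deficits in $Y_z^r$.

By Lemma 4, nodes that are not tips have deficit zero, and tips of $S$ have deficit at most $|I_z|\le q$. By Lemma 4(3) and (1), the remaining deficits are
$$kq+i+\varepsilon(|I_z|-1),\qquad i\in I_z,$$
and all of them exceed $q$. The number of deficits exceeding $q$ thus gives $|I_z|$, and their values then give $I_z$. This proves the claim.

Apply Lemma 6 with $Z=\mathbb F_2^q$. Since $q>n/(2\cdot4^kt)$, for all large $n$ we obtain
$$\log_2\mathrm{gain}_{A,t}(n)\ \ge\ \frac q{2k+1}-\log_2n\ >\ \frac n{(4k+2)4^kt}-\log_2n\ \ge\ \frac n{6k\,4^kt}.$$
The threshold on $n$ depends only on $k$ and $t$. Lemma 4 gives connectivity and the diameter bound.

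Finally, let $A(G)=|G|$. On graphs with $m\le n$ nodes, $\mathrm{AK}_t(A)$ is a multiset of $m$ numbers from $[m]$. It takes at most $\binom{2m-1}{m}\le4^n$ values. ∎

### A.3 Proofs of Proposition 1 and Corollaries 1.1 and 1.2

*Proof of Proposition 1.* Let $L_t(G)$ be the multiset of isomorphism types of the $t$-egonets of $G$. It determines $\mathrm{AK}_t(A)(G)$ for every test $A$. Taking $A=L_t$ shows that $L_t$ is not uplifted at radius $t$.

Compare the cycle $C_{4t+4}$ with two disjoint copies of $C_{2t+2}$. In both graphs every $t$-egonet is a path on $2t+1$ nodes. Hence $L_t$ is incomplete, and no $\mathrm{AK}_t(A)$ separates this pair.

With at least three pebble pairs, winning positions of Duplicator preserve distances between pebbled nodes. Otherwise Spoiler wins by keeping one endpoint pebbled and walking two pebbles toward it along the shorter path. Thus 3-WL detects connectivity and separates the pair. ∎

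*Proof of Corollary 1.1.* We check that if $A$ is bounded by $k$-WL, with $k\ge2$, then $\mathrm{AK}_t(A)$ is bounded by $(k+1)$-WL. This upper bound is known (Frasca et al., 2022; Roy et al., 2023).

Let $G\equiv_{k+1}H$, and let $g$ be Duplicator's first bijection. Leave one pebble pair on $(v,g(v))$. Winning positions preserve distances, so every later bijection maps $\mathcal N_t(v)$ onto $\mathcal N_t(g(v))$. Restricting these bijections wins the $k$-pebble game on the two egonets. As this holds for every $v$, we get $\mathrm{AK}_t(A)(G)=\mathrm{AK}_t(A)(H)$.

By induction, every $A_j$ is WL-bounded. If $A_j$ counts nodes, Theorem 1 applies to it. Otherwise it is uplifted trivially. Since $A_{j+1}$ determines $A_j$, the corollary follows. ∎

*Proof of Corollary 1.2.* Assume $t<t'$. Take two graphs from the family in Theorem 1 for radius $t$, so that $\mathrm{AK}_t(A)$ separates them. Their diameters are at most $t'$, so each of their $t'$-egonets is the whole graph. They have the same $A$-value and the same number of nodes. Hence $\mathrm{AK}_{t'}(A)$ does not separate them.

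Conversely, $\mathrm{AK}_t(A)$ does not separate $C_{4t+4}$ from two copies of $C_{2t+2}$. The $t'$-egonets have at least $2t+3$ nodes in the first graph and exactly $2t+2$ in the second. Hence $\mathrm{AK}_{t'}(A)$ separates them. ∎

### A.4 Proof of Theorem 2

For a graph $Q$, let $\tau(Q)$ be the minimum size of a vertex cover. Define the incidence system $B(Q)$ by
$$S=V(Q),\qquad M_Q=\{(v,w,c):vw\in E(Q),\ c\in\{1,2,3\}\},$$
where both orientations of each edge are included. The element $(v,w,c)$ is incident with $v$ and $w$, so it has degree 2.

For $U\subseteq V(Q)$, let $M_Q(U)$ consist of the elements incident with no node of $U$. Its size is a multiple of 3. It is empty exactly when $U$ is a vertex cover.

**Lemma 9.** *Let $|Q|=|Q'|$ and $\tau(Q)<\tau(Q')$. Put $X=X(B(Q))$ and $Y=X(B(Q'))$. If $A(X)=A(Y)$, then some induced subgraph of $X$ and some induced subgraph of $Y$ are separated by $\mathrm{AK}_t(A)$ but not by $A$.*

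*Proof.* Suppose not. Let $\{s_1,\dots,s_\tau\}$ be a minimum vertex cover of $Q$, and put
$$X^j=X\big(B(Q),M_Q(\{s_1,\dots,s_j\})\big),\qquad0\le j\le\tau.$$
By Lemma 4, $X^{j+1}$ is a $t$-egonet of $X^j$. Also $|X^j|-|X^{j+1}|$ is a multiple of 3.

Starting from $Y^0=Y$, we construct nested egonets $Y^j$ with $A(X^j)=A(Y^j)$. Given this equality, our supposition yields $\mathrm{AK}_t(A)(X^j)=\mathrm{AK}_t(A)(Y^j)$. In particular $|X^j|=|Y^j|$. If $j<\tau$, it also follows that some $t$-egonet $Y^{j+1}$ of $Y^j$ satisfies $A(Y^{j+1})=A(X^{j+1})$.

We show by induction that $Y^j=X(B(Q'),M_{Q'}(U_j))$ for some $U_j$ with $|U_j|\le j$. For $j=0$, take $U_0=\emptyset$. The center of $Y^{j+1}$ has deficit $|X^j|-|X^{j+1}|\equiv0\pmod3$ in $Y^j$. By Lemma 4(3), the tip of an element of $M_{Q'}(U_j)$ has deficit
$$2+\varepsilon(|M_{Q'}(U_j)|-1)\equiv2-\varepsilon\not\equiv0\pmod3.$$
So the center is either not a tip, or it is the tip of some $s\in V(Q')$. By Lemma 4, we may take $U_{j+1}=U_j$ or $U_{j+1}=U_j\cup\{s\}$, respectively.

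From $|X|=|Y|$ and $|Q|=|Q'|$ we get $|M_Q|=|M_{Q'}|$. Hence
$$|Y|-|Y^\tau|=|X|-|X^\tau|=|M_Q|=|M_{Q'}|.$$
So $M_{Q'}(U_\tau)$ is empty. This gives $\tau(Q')\le\tau$, a contradiction. ∎

Next we encode isomorphism as vertex cover. Call node-colored graphs $F,H$ *compatible* if they have equally many edges and equally many nodes of each color. Let $Q(F,H)$ have as nodes the pairs $(f,h)\in V(F)\times V(H)$ of equal color. Distinct nodes $(f,h)$ and $(f',h')$ are adjacent when
$$f=f',\quad\text{or}\quad h=h',\quad\text{or}\quad\big(ff'\in E(F)\text{ and }hh'\notin E(H)\big).$$
Write $X_{F,H}=X(B(Q(F,H)))$.

**Lemma 10.** *Let $F,H$ be compatible.*

1. *If $F\cong H$, then $X_{F,F}\cong X_{F,H}$.*
2. *If $F\not\cong H$, then $|Q(F,F)|=|Q(F,H)|$ and $\tau(Q(F,F))<\tau(Q(F,H))$.*
3. *If $F\equiv_{2k}H$, then $X_{F,F}\equiv_kX_{F,H}$.*

*Proof.* Part 1 is immediate from the construction.

For part 2, compatibility gives the equality of sizes. An independent set of $Q(F,H)$ has distinct first coordinates, so it has at most $|F|$ nodes. Those with exactly $|F|$ nodes correspond to the injective color-preserving homomorphisms $F\to H$. By compatibility, these are isomorphisms. So the independence number equals $|F|$ for $Q(F,F)$ and is smaller for $Q(F,H)$. Vertex covers are the complements of independent sets, which proves part 2.

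For part 3, Lemma 5 reduces the task to showing $B(Q(F,F))\equiv_kB(Q(F,H))$. Duplicator represents each pebble pair by two shadow pairs in the $2k$-pebble game on $F,H$. They record the one or two second coordinates of the pebbled element.

When Spoiler lifts a pair, her winning strategy gives a bijection $g$ for moving the first shadow. For each placement $h$ of that shadow, it gives a bijection $g_h$ for moving the second. The map $(h,h')\mapsto(g(h),g_h(h'))$ is a bijection $V(F)^2\to V(H)^2$ that preserves colors, equality and adjacency. Hence
$$(f,h)\mapsto(f,g(h)),\qquad\big((f,h),(f',h'),c\big)\mapsto\big((f,g(h)),(f',g_h(h')),c\big)$$
is a side-preserving bijection between the two incidence systems. Duplicator plays it. She then places the shadows on the second coordinates of the element that Spoiler chooses, using $h$ twice for an element $(f,h)$.

First coordinates and the index $c$ are unchanged, and the shadow game preserves equalities among second coordinates. These data determine equality and incidence, so she wins. ∎

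*Proof of Theorem 2.* We use Corollary 6.5 of Cai et al. (1992). For every $k$, it provides non-isomorphic node-colored graphs $F\equiv_{2k}H$ with $O(k)$ nodes, maximum degree at most 3, and color classes of size at most 4. Their equivalence makes them compatible. It also forces $|F|>2k$, since otherwise Spoiler could pebble every node.

Put $X=X_{F,F}$ and $Y=X_{F,H}$. Lemma 10(3) gives $X\equiv_kY$. The graph $Q(F,F)$ has between $|F|$ and $4|F|$ nodes, and its maximum degree is at most $3+3+12$. Hence $k<|X|=|Y|\le Ckt$ for an absolute constant $C$. Lemmas 10(2) and 9 now give the first assertion.

For the second, choose $k$ so large that the assumed bound on $A$ holds for all $n>k$. At $n=|X|$ we have $\lfloor n/(Ct)\rfloor\le k$. So $A(X)=A(Y)$, and the first assertion applies. ∎

### A.5 Proof of Theorem 3

The implication (1)⇒(2) is trivial.

For (2)⇒(3), suppose that $\mathrm{GI}\in\mathrm P$. Then the test $L_t$ from Appendix A.3 is polynomial-time. It is incomplete and is not uplifted at radius $t$, so (2) fails.

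For (3)⇒(1), suppose that a polynomial-time test $A$ is not uplifted at radius $t$. We decide isomorphism of given graphs $F,H$ as follows. Reject if their numbers of nodes or edges differ. Otherwise give all nodes the same color, construct $X_{F,F}$ and $X_{F,H}$, and accept exactly when
$$A(X_{F,F})=A(X_{F,H}).$$
This takes polynomial time.

If $F\cong H$, the algorithm accepts by Lemma 10(1). If $F\not\cong H$ and it accepted, Lemmas 10(2) and 9 would show that $A$ is uplifted at radius $t$. The algorithm is therefore correct, and $\mathrm{GI}\in\mathrm P$. ∎
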